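# Randomly Initialized Reshaped Wirtinger Flow Needs Only O(n) Measurements and a Constant Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb R^n$ from Gaussian magnitude measurements by Reshaped Wirtinger Flow (RWF), run cyclically over $K$ fixed blocks of data. Li, Peng, Xia and Huang proved convergence from a random start with $K\asymp\log n$ blocks and $m\gtrsim n\log^2n\log^3m$ measurements. We show that the same algorithm needs only a constant number of blocks and the optimal order $m=O(n)$, and that it still reaches accuracy $\epsilon$ in $O(\log n+\log(1/\epsilon))$ iterations. With step size $\mu\le1/2$, blocks of size $\kappa n$ suffice whenever $\kappa>\pi^2\mu/(16-4\mu)$, and this constant cannot be lowered. We also find the leading constant of the escape time for large $K$. The starting point may be exactly orthogonal to $x$.

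## 1. Introduction

### 1.1. Background and motivation

Real phase retrieval asks for a vector $x\in\mathbb R^n$, up to sign, given
$$y_i=|\langle \mathbf a_i,x\rangle|,\qquad i=1,\dots,m.$$
It is a basic model for imaging systems that record only magnitudes. RWF [2] is gradient descent on the nonsmooth loss
$$f(z)=\frac1{2m}\sum_{i=1}^m\big(|\langle \mathbf a_i,z\rangle|-y_i\big)^2 .$$
After a spectral initialization, it converges linearly from $m=O(n)$ Gaussian measurements.

Li, Peng, Xia and Huang [1] replaced the spectral start by a random one. Their algorithm cycles through $K\asymp\log n$ blocks of size $N\gtrsim n\log n\log^3N$. The number of blocks is chosen so that every iteration before the local phase sees fresh data.

A random start has correlation about $n^{-1/2}$ with $x$, and amplifying it takes order $\log n$ iterations. An analysis that spends a fresh block of order $n$ on each iteration therefore cannot go below $n\log n$ measurements. To reach $O(n)$, one must follow a discontinuous iteration while each measurement is reused an unbounded number of times.

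### 1.2. Our contributions

We leave the iteration of [1] unchanged and prove the following.

1. A constant number of blocks of size $O(n)$ suffices. The total $m=O(n)$ is optimal in order, since fewer than $n$ measurements cannot determine $x$.
2. No lower bound on the initial correlation is needed.
3. The block size has a sharp threshold. For $\mu=1/2$ it is $\pi^2n/28\approx0.353n$, which is less than the dimension.
4. The escape time from a random start is an explicit multiple of $\log n$, up to a relative error that vanishes as $K$ grows.

While the iterate is almost orthogonal to $x$, the noise of the block gradients keeps turning it. When a block is used again, the iterate is nearly orthogonal to every direction in which that block has been probed. The main step of the proof shows that the remaining dependence does not accumulate over many passes: it feeds back with a gain that we compute and that is smaller than one.

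### 1.3. Related work

The closest results, besides [1], also rely on fresh samples. Chandrasekher, Pananjady and Thrampoulidis [3] analyze randomly initialized RWF with a new batch of nearly linear size at each of $O(\log n)$ iterations. Our state evolution (3), including its finite-batch term, is of the kind they derive. Tan and Vershynin [4] show that online stochastic gradient descent on $f$ converges from any start with $O(n\log n)$ samples. To our knowledge, this is the smallest order previously proved for a gradient method on $f$ without an informative start. The idea that sampling noise alone can break the symmetry appears in their work.

For other losses, Chen, Chi, Fan and Ma [5] treat randomly initialized Wirtinger flow with $n\,\mathrm{polylog}(n)$ measurements. Linear sample size is known for a smoothed amplitude loss [6] and for a truncated quadratic model [7]. Chen, Shen and Xu [8] prove that randomly initialized Bayes-optimal approximate message passing reaches any fixed accuracy once $m/n$ exceeds about $1.13$. That algorithm has smooth nonlinearities and a correction term designed to cancel the effect of data reuse, whereas RWF has neither. Mean-field descriptions of cyclic mini-batches, as in [9, Appendix B], concern a bounded number of passes.

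We use Gaussian conditioning [10, 11] in the constructive form of [12, 8]. The division into symmetry breaking, exponential growth and state evolution follows [5, 13, 8].

### 1.4. Notations

We write $\mathrm{dist}(z,x)=\min\{\|z-x\|,\|z+x\|\}$ and $\ell(u,y)=u-y\,\mathrm{sgn}(u)$, with $\mathrm{sgn}(0)=0$. The function $\ell$ acts entrywise on vectors. On $\mathbb R^N$ we also use $\langle u,v\rangle_N=u^\top v/N$ and its norm $\|\cdot\|_N$. The letters $G,Z,Z_s$ denote independent standard Gaussian variables.

Constants $C,c>0$ may change between occurrences and never depend on $n$ or $K$. *With high probability* means with probability at least $1-Ce^{-c\sqrt{\log n}}$. In particular, we may always assume that $n$ is large.

### 1.5. Organization

Section 2 states the theorems, and Section 3 derives them from four lemmas. Section 4 discusses limitations. Section 5 lists the standard tools, and Sections 6–9 prove the lemmas.

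## 2. Algorithm and main results

Let $\mathbf a_i\sim\mathcal N(0,I_n)$ be independent, and let $x\neq0$ be fixed. Split the $m=KN$ measurements into $K$ blocks of size $N=\lceil\kappa n\rceil$. Let $A_t\in\mathbb R^{N\times n}$ be the matrix of block $t\bmod K$, so that $A_{t+K}=A_t$.

**Algorithm 1 (cyclic RWF [1]).** Given $z_0$ and a step size $\mu\in(0,1/2]$, iterate
$$z_{t+1}=z_t-\frac\mu N A_t^\top\,\ell\big(A_tz_t,\,|A_tx|\big),\qquad t=0,1,2,\dots$$

Put $\nu=\mu/\kappa$ and
$$\kappa_*=\frac{\pi^2\mu}{4(4-\mu)} .$$
For $\mu\le1/2$ one has $\kappa_*>\mu/(2-\mu)$. When $\kappa>\mu/(2-\mu)$, let $\beta_*$ be the positive root of
$$(2-\mu-\nu)\beta^2-\frac4\pi(1-\mu-\nu)\beta=\nu+\frac{4\mu}{\pi^2},\tag{1}$$
and set
$$\lambda(\beta)=1-\mu+\frac{4\mu}{\pi\beta},\qquad \lambda_*=\lambda(\beta_*).$$
We will see that $\lambda_*>1$ exactly when $\kappa>\kappa_*$. In that case put $T_*=\log n/(2\log\lambda_*)$.

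**Theorem 2.1.** *Fix $\mu\in(0,1/2]$, $\kappa>\kappa_*$ and $\gamma,\varepsilon\in(0,1)$. There are constants $K_0,C,c>0$ and $\rho\in(0,1)$, depending only on these parameters, with the following property. Let $K_0\le K\le e^{\sqrt n}$, and let $z_0$ be independent of the measurements and satisfy*
$$\big|\|z_0\|-\|x\|\big|\le\|x\|/\log n.\tag{2}$$
*Then, with probability at least $1-Ce^{-c\sqrt{\log n}}$,*
$$\mathrm{dist}(z_t,x)\le\gamma(1-\rho)^{t-T_\gamma}\|x\|\qquad\text{for all }t\ge T_\gamma:=\lceil(1+\varepsilon)T_*\rceil .$$
*In particular, $m=K_0\lceil\kappa n\rceil=O(n)$ measurements suffice.*

Neither $T_*$ nor $\kappa_*$ can be reduced by a constant factor.

**Theorem 2.2.** *Let $z_0$ be independent of the measurements, satisfy (2), and obey $|\langle z_0,x\rangle|\le\|x\|^2\log n/\sqrt n$. Fix $\mu\in(0,1/2]$ and consider either of two cases:*

*(a) $\kappa>\kappa_*$ and $T'=(1-\varepsilon)T_*$, for a fixed $\varepsilon\in(0,1)$;*

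*(b) $\mu/(2-\mu)<\kappa\le\kappa_*$ and $T'=M\log n$, for any fixed $M>0$.*

*There are constants $K_0,c>0$ such that, for $K_0\le K\le e^{\sqrt n}$, with high probability $|\langle z_t,x\rangle|\le n^{-c}\|x\|^2$ for all $t\le T'$.*

**Remark 2.1.** The start $z_0\sim\mathcal N(0,\|x\|^2I_n/n)$ meets the assumptions of both theorems with probability $1-O(n^{-10})$. The theorem in [1] also requires an initial correlation of order at least $(n\log n)^{-1/2}$. Its failure probability is polynomially small given that event, but its overall bound for a random start is $O(1/\sqrt{\log n})$.

**Remark 2.2.** For $\mu=1/2$ and $\kappa=1$, one finds $\beta_*^2=1/2+2/\pi^2$ and $T_*\approx2.17\log n$. For any fixed $\kappa>\kappa_*$, accuracy $\epsilon$ costs $O(n^2\log(n/\epsilon))$ operations.

## 3. Proof of main results

By scaling and rotation, assume that $x$ is the first coordinate vector, and condition on $z_0$. Write
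$$z_t=(\alpha_t,w_t)\in\mathbb R\times\mathbb R^{n-1},\qquad\beta_t=\|w_t\|.$$
For $(\alpha,\beta)\ne0$ with $\beta\ge0$, let $\omega=\arctan(\alpha/\beta)\in[-\pi/2,\pi/2]$ and
$$H(\omega)=\tfrac2\pi(\omega+\sin\omega\cos\omega),\qquad F(\alpha,\beta)=\mathbb E\big(|\alpha G+\beta Z|-|G|\big)^2 .$$
The state evolution $\mathcal S(\alpha,\beta)=(\alpha^+,\beta^+)$ for a fresh block is
$$\alpha^+=(1-\mu)\alpha+\mu H(\omega),\qquad \beta^+=\Big[\big((1-\mu)\beta+\tfrac{2\mu}\pi\cos^2\omega\big)^2+\mu\nu F(\alpha,\beta)\Big]^{1/2}.\tag{3}$$
It commutes with the reflection $\alpha\mapsto-\alpha$. Write $\mathcal S(0,\beta)=(0,\mathcal B(\beta))$, and set
$$b_0=1,\qquad b_{t+1}=\mathcal B(b_t),\qquad \lambda_t=\lambda(b_t),\qquad\rho_0=\sqrt{(1-\mu)^2+\mu\nu}.$$
Note that $b_t\ge2\mu/\pi$. From now on $\kappa>\mu/(2-\mu)$, which is equivalent to $\nu<2-\mu$ and to $\rho_0<1$.

**Lemma 3.1.** *The map $\mathcal B$ is $\rho_0$-Lipschitz with fixed point $\beta_*$, and $\lambda_*>1$ if and only if $\kappa>\kappa_*$. If $\kappa>\kappa_*$, then $\sup_tb_t<4/\pi$, and there is a compact set $\mathcal R\subset[0,\infty)^2$ with two properties:*

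- *It contains the quarter unit disc and a relative neighborhood of $\{0\}\times[0,\sup_tb_t]$.*
- *For every $\delta>0$, the iterates $\mathcal S^j$ converge to $(1,0)$ uniformly on $\mathcal R\cap\{\alpha\ge\delta\}$.*

*Proof.* See Section 6. ∎

Fix $M>0$ and $\vartheta\in(1,2]$ with $M\log\vartheta\le1/100$, and let $T=\lceil M\log n\rceil$. For a real sequence $\xi$, define
$$\bar\xi_t=\max_{0\le s\le t}\vartheta^{t-s}|\xi_s|,$$
with $\bar\xi_t=0$ for $t<0$. Given $\delta>0$, let $\tau=\min\{t:\bar\alpha_t>\delta\}$. The next lemma compares reused blocks with fresh ones.

**Lemma 3.2.** *Fix $\eta>0$, then a sufficiently small $\delta>0$, and then any $J\in\mathbb N$ and $\epsilon_0>0$. There is $K_0$ such that the following holds for $K_0\le K\le e^{\sqrt n}$. For a random variable $\Lambda\ge1$ with $\mathbb E\Lambda\le C$, with high probability:*

*(a) For all $t<\min(\tau,T)$,*
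$$|\beta_{t+1}-b_{t+1}|\le\eta,\qquad|\alpha_{t+1}-\lambda_t\alpha_t|\le\eta\bar\alpha_t+\Lambda\vartheta^t/\sqrt n.\tag{4}$$

*(b) If $\tau+J\le T$ and $\beta_\tau\ge\epsilon_0$, then $\|(\alpha_{\tau+J},\beta_{\tau+J})-\mathcal S^J(\alpha_\tau,\beta_\tau)\|\le\epsilon_0$.*

*Proof.* See Section 7. ∎

When $\kappa>\kappa_*$, Lemma 3.1 gives $\inf_t\lambda_t>1$. We can then choose $\eta$ and $\vartheta$ so that
$$\lambda_t-3\eta\ge\vartheta^2\quad\text{for all }t.\tag{5}$$
Suppose that a sequence satisfies $|\xi_{t+1}-\lambda_t\xi_t|\le2\eta\bar\xi_t+h\vartheta^t$ on an interval of times starting at $s$. Under (5), induction shows that throughout this interval
$$|\xi_s|=\bar\xi_s\ge h\vartheta^s/\eta\quad\Longrightarrow\quad\bar\xi_{t+1}=|\xi_{t+1}|\ge(\lambda_t-3\eta)|\xi_t|\ \text{ and }\ h\vartheta^t\le\eta|\xi_t|.\tag{6}$$

**Lemma 3.3.** *In the setting of Lemma 3.2, assume (5) and $|\alpha_0|\le\delta$. If $K_0$ is large enough, then with high probability there is a time $s\le\sqrt{\log n}$ such that $s<\tau$ and*
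$$|\alpha_s|=\bar\alpha_s\ge\Lambda\vartheta^s/(\eta\sqrt n).$$

*Proof.* See Section 8. ∎

A block with fewer than $n$ rows does not give a contraction even near $x$. The local phase therefore needs its own argument.

**Lemma 3.4.** *There are $K_0,\gamma_0,C,c>0$ and $\rho\in(0,1)$ such that, for $K_0\le K\le e^{\sqrt n}$, the following holds with probability at least $1-Ce^{-cn}$. Whenever $\mathrm{dist}(z_s,x)\le\gamma_0$, we have $\mathrm{dist}(z_t,x)\le C(1-\rho)^{t-s}\,\mathrm{dist}(z_s,x)$ for all $t\ge s$.*

*Proof.* See Section 9. ∎

**Proof of Theorem 2.1.** Take $M=1/\log\lambda_*$. Choose $\eta\le\mu/\pi$, $\vartheta-1$ and $\delta$ small enough that Lemma 3.2 applies, (5) holds, and
$$(1+\tfrac\varepsilon2)\log(\lambda_*-4\eta)>\log\lambda_*,\qquad[0,(\sup_t\lambda_t+3\eta)\delta]\times[0,\sup_tb_t+\eta]\subset\mathcal R .$$
Choose $J$ so that $\mathcal S^J$ maps $\mathcal R\cap\{\alpha\ge\delta/2\}$ to within $\gamma_0/4$ of $(1,0)$. Put $\epsilon_0=\min(\gamma_0/4,\mu/\pi)$, and work on the events of Lemmas 3.2–3.4.

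Suppose first that $|\alpha_0|\le\delta$. Lemma 3.3, (4), (6) and $\lambda_t\to\lambda_*$ give
$$|\alpha_t|\ge c\,n^{-1/2}(\lambda_*-4\eta)^{t-s}\qquad(s\le t\le\min(\tau,T)).$$
Hence $\tau\le(1+\varepsilon/2)T_*$. By (4) and (6), we also have $\delta<|\alpha_\tau|\le(\lambda_{\tau-1}+3\eta)\delta$ and $\epsilon_0\le\beta_\tau\le b_\tau+\eta$. Thus $(|\alpha_\tau|,\beta_\tau)\in\mathcal R$, and Lemma 3.2(b) yields $\mathrm{dist}(z_{\tau+J},x)\le\gamma_0$.

Suppose next that $|\alpha_0|>\delta$, so that $\tau=0$. If $\beta_0<\epsilon_0$, then (2) gives $\mathrm{dist}(z_0,x)\le\gamma_0$. Otherwise, note that $(|\alpha_0|,\beta_0)$ lies within $1/\log n$ of $\mathcal R\cap\{\alpha\ge\delta/2\}$. Continuity of $\mathcal S^J$ and Lemma 3.2(b) give $\mathrm{dist}(z_J,x)\le\gamma_0$.

In every case Lemma 3.4 applies from a time $t_0\le(1+\varepsilon/2)T_*+J$. Since $T_\gamma-t_0\to\infty$, the theorem follows. ∎

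**Proof of Theorem 2.2.** In case (a), take $M=1/\log\lambda_*$. With high probability $\Lambda\le e^{\sqrt{\log n}}$, and (4) then implies
$$\bar\alpha_t\le n^{-1/2+o(1)}\max(\lambda_*+2\eta,\vartheta)^t\qquad(t\le\min(\tau,T)).$$
In both cases we can take $\eta$ and $\vartheta-1$ so small that the right side is at most $n^{-c}$ for $t\le T'$. This forces $\tau>T'$ and proves the claim. ∎

## 4. Conclusion and discussion

Cyclic RWF needs the same order of measurements from a random start as RWF needs from a spectral start. It requires no smoothing, truncation or added noise.

Several questions are not settled here. We have not made $K_0$ explicit, and the proof does not cover the full-batch case $K=1$. The ratio $\kappa$ is fixed as $n$ grows. The failure probability decays more slowly than any power of $n$. Finally, the measurements are real, Gaussian and noiseless.

## 5. Preliminaries

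**Lemma 5.1** ([1, Lemma 6.1]). *Let $U=\alpha G+\beta Z$ and $r=\sqrt{\alpha^2+\beta^2}$. Then*
$$\mathbb E[G|G|\,\mathrm{sgn}\,U]=H(\omega),\qquad\mathbb E[Z|G|\,\mathrm{sgn}\,U]=\tfrac2\pi\cos^2\omega .$$
*Consequently $F(\alpha,\beta)=r^2+1-\frac4\pi r(\cos\omega+\omega\sin\omega)$.*

**Lemma 5.2.** *Suppose that $f_\theta(X)$, with $\theta$ in a Borel subset of $\mathbb R^p$, is computed from $(\theta,X)$ by at most $q$ arithmetic operations and comparisons. If $|f_\theta|\le\Phi$ for all $\theta$, and $X_1,\dots,X_N$ are independent copies of $X$, then*
$$\mathbb E\sup_\theta\Big|\frac1N\sum_if_\theta(X_i)-\mathbb Ef_\theta(X)\Big|\le C\sqrt{pq/N}\,\|\Phi(X)\|_{L^2}.$$

*Proof.* The subgraphs have VC dimension $O(pq)$ by [14, Theorem 2.3]. Apply the entropy bound and the maximal inequality of [15, Theorems 2.6.7 and 2.14.1]. ∎

We also use three facts from [16]: Bernstein's inequality, the existence of a $1/2$-net of the unit sphere with at most $5^n$ points, and the bound $\mathbb P(\|A_t\|>\sqrt N+2\sqrt n)\le2e^{-cn}$.

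Finally, we use the Berry–Esseen theorem. For independent centered $X_i$ with total variance $\sigma^2$, the Kolmogorov distance between $\sum_iX_i$ and $\mathcal N(0,\sigma^2)$ is at most $C\sigma^{-3}\sum_i\mathbb E|X_i|^3$.

## 6. Proof of Lemma 3.1

**Rays.** Along a ray $(\alpha,\beta)=r(\sin\omega,\cos\omega)$, the quantity $\alpha^+$ is affine in $r$. The quantity $\beta^+$ is the norm of an affine function of $r$ with values in $\mathbb R\oplus L^2$, so it is convex. Lemma 5.1 and Bessel's inequality give $H^2+\frac4{\pi^2}\cos^4\omega\le1$. Hence
$$\lim_{r\downarrow0}\|\mathcal S(\alpha,\beta)\|^2\le\mu^2+\mu\nu<2\mu\le1.\tag{7}$$

For $\omega=0$, the affine function has slope of norm $\rho_0$. So $\mathcal B$ is a convex $\rho_0$-contraction, and its fixed point equation is (1). Substituting $\beta=4/\pi$ in (1) shows that
$$\lambda_*>1\iff\beta_*<4/\pi\iff\nu\pi^2/4<4-\mu\iff\kappa>\kappa_* .$$
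Assume this from now on. Both $\mathcal B(0+)$ and $\mathcal B(4/\pi)$ are less than $4/\pi$. Convexity then gives $\sup_tb_t<4/\pi$.

**The region.** For $\omega\in[0,\pi/2]$, let $X=\omega\cot\omega$ and $Y=-X'/\omega$. The expansion $X=1-2\sum_{j\ge1}\zeta(2j)(\omega/\pi)^{2j}$ shows that $Y$ is positive and increasing. Consider the curve
$$\alpha=H(\omega),\qquad\beta=H(\omega)\cot\omega=\tfrac2\pi(X+\cos^2\omega),$$
which joins $(0,4/\pi)$ to $(1,0)$. Its slope
$$\frac{d\beta}{d\alpha}=-\frac{\omega Y}{2\cos^2\omega}-\tan\omega$$
is negative and decreasing. Thus the closed region $\mathcal R$ below it in the first quadrant is convex, and it contains the required neighborhood.

The function $H(\omega)-\sin\omega$ vanishes at both endpoints, and its derivative changes sign once, from positive to negative. So $H\ge\sin$, and $\mathcal R$ contains the quarter disc. In $\mathcal R$ we have $\alpha\le H(\omega)$, hence $\alpha^+\ge\alpha$. For $\alpha>0$, equality holds only on the curve.

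**The curve moves inward.** On the curve, Lemma 5.1 gives $\frac{\pi^2}4F=X^2+I_1$, where
$$I_1=\tfrac{\pi^2}4-\omega^2-\cos^2\omega-\omega\sin2\omega .$$
With $I_2=X\cos^2\omega$, formula (3) becomes
$$\frac{\pi^2}{4\mu}\big(\beta^2-(\beta^+)^2\big)=(2-\mu-\nu)X^2+2I_2-\nu I_1.\tag{8}$$
Both $I_1$ and $I_2$ vanish at $\pi/2$, and
$$I_1'=-4\omega\cos^2\omega,\qquad I_2'=-(Y+2)\,\omega\cos^2\omega .$$
So $I_2/I_1$ is a weighted average of $(Y+2)/4$ over $[\omega,\pi/2]$, and it increases with $\omega$. Comparing with $\omega=0$ gives $I_1\le(\pi^2/4-1)I_2$. Also $X\ge\cos^2\omega$, so $X^2\ge I_2$. The right side of (8) is therefore at least $(4-\mu-\nu\pi^2/4)I_2$, which is positive for $\omega<\pi/2$.

**Convergence.** By (7) and (8), both ends of each radial segment of $\mathcal R$ are mapped into $\mathcal R$. Along the segment $\alpha^+$ is affine and $\beta^+$ is convex. Since $\mathcal R$ is convex and closed under decreasing $\beta$, the whole segment is mapped into $\mathcal R$.

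On the compact set $\mathcal R\cap\{\delta\le\alpha\le1-\delta'\}$, two steps strictly increase $\alpha$. Off the curve the first step does so, and on the curve the second does, by (8). By continuity the increase is bounded below. Hence $\alpha$ tends to $1$ uniformly, and inside $\mathcal R$ this forces $\beta\to0$. ∎

## 7. Proof of Lemma 3.2

Write $s\prec t$ if $s<t$ and $s\equiv t\pmod K$. Write $s\preceq t$ if $s\prec t$ or $s=t$. All times are at most $T$, and all $o(1)$ terms are uniform in time.

### 7.1. An exact representation

Split off the first column, $A_t=[g_t,B_t]$, and let
$$u_t=\alpha_tg_t+B_tw_t,\qquad r_t=\ell(u_t,|g_t|).$$
Then $\alpha_{t+1}=\alpha_t-\mu\langle g_t,r_t\rangle_N$ and $w_{t+1}=w_t-\mu B_t^\top r_t/N$.

Apply Gram–Schmidt separately for each block:
$$w_t=\sum_{s\preceq t}c_{ts}q_s,\qquad r_t=\sum_{s\preceq t}e_{ts}p_s,\qquad c_{tt},e_{tt}\ge0 .$$
Within a block, the $q_s$ are orthonormal in $\mathbb R^{n-1}$ and the $p_s$ are orthonormal for $\langle\cdot,\cdot\rangle_N$. In degenerate cases we extend the family by a fixed measurable rule.

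Reveal all the $g_t$, and then the products $B_0q_0,\ B_0^\top p_0,\ B_1q_1,\dots$ in order. For a block $B$, let $\mathsf P$ and $\mathsf Q$ project onto the $p$'s and $q$'s by which it has already been multiplied. Given the past, the matrices $\mathsf P^\perp B\mathsf Q^\perp$ of the different blocks are independent standard Gaussian matrices on the remaining subspaces. This follows by induction, because each product reveals one more row or column in a basis determined by the past.

At the moment of each product, define
$$\phi_t=\mathsf P^\perp B_tq_t+\mathsf P\phi_t',\qquad\psi_t=N^{-1}\mathsf Q^\perp B_t^\top p_t+\mathsf Q\psi_t',$$
with independent auxiliary vectors $\phi'_t\sim\mathcal N(0,I_N)$ and $\psi'_t\sim\mathcal N(0,I_{n-1}/N)$. Each of $\phi_0,\psi_0,\phi_1,\dots$ has the law of its auxiliary vector and is independent of everything revealed before it. We have the exact identities
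$$B_tq_t=\phi_t+\sum_{s\prec t}\big(\langle\psi_s,q_t\rangle-\langle\phi_t,p_s\rangle_N\big)p_s,$$
$$N^{-1}B_t^\top p_t=\psi_t+\sum_{s\preceq t}\big(\langle\phi_s,p_t\rangle_N-\langle\psi_t,q_s\rangle\big)q_s .$$

The variables $\langle\phi_t,p_s\rangle_N$ for $s\prec t$, and $\langle\psi_t,q_s\rangle$ for $s\preceq t$, are $\mathcal N(0,1/N)$. Let $\mathcal E_0$ be the event on which:

- all these variables, all $\langle\psi_t,w_0\rangle$, and all $\langle\psi_s,\psi_t\rangle-\kappa^{-1}\mathbf 1_{s=t}$ are at most $n^{-0.45}$ in absolute value;
- every block has norm at most $\sqrt N+2\sqrt n$.

This event has high probability. Summing the two identities gives
$$u_t=\alpha_tg_t+\sum_{s\preceq t}c_{ts}\phi_s+\sum_{s\prec t}d_{ts}p_s,\qquad w_{t+1}=w_t-\mu\sum_{s\preceq t}(f_{ts}q_s+e_{ts}\psi_s).\tag{9}$$
On $\mathcal E_0$, as long as $z_t$ is bounded, the new coefficients satisfy
$$d_{ts}=\langle\psi_s,w_t\rangle+O(n^{-0.4}),\qquad f_{ts}=\langle\phi_s,r_t\rangle_N+O(n^{-0.4}).\tag{10}$$

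We measure the effect of earlier visits by
$$\mathsf c_t=\|(c_{ts})_{s\prec t}\|,\qquad\mathsf d_t=\|(d_{ts})_{s\prec t}\|,\qquad\mathsf e_t=\|(e_{ts})_{s\prec t}\| .$$
All three vanish for $t<K$.

### 7.2. Reduction to one row

Fix $t$, and regard the coefficients as a free parameter $\theta$. For $s\preceq t$, define
$$U_s=\alpha_sG+\sum_{j\preceq s}c_{sj}Z_j+\sum_{j\prec s}d_{sj}P_j,\qquad R_s=\ell(U_s,|G|),\qquad P_s=\frac{R_s-\sum_{j\prec s}e_{sj}P_j}{e_{ss}},$$
where $P_s$ is needed only for $s\prec t$. We write $\mathsf E$ and $\|\cdot\|_{L^2}$ for integration over $(G,Z)$ with $\theta$ frozen.

The $N$ rows $(g_{t,i},(\phi_{s,i})_{s\preceq t})$ are independent copies of $(G,(Z_s)_{s\preceq t})$. At the actual, random value of $\theta$, the recursion applied to row $i$ returns the $i$th entries of $u_s,r_s,p_s$.

Let $\Theta_t(L')$ be the set on which all coefficients are at most $L'$ in absolute value and all diagonal coefficients $c_{ss},e_{ss}$ are at least $1/L'$. On this set, induction over the visits gives
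$$|U_s|,\ |R_s|,\ |P_s|\le C^{t/K+1}\mathsf X,\qquad\mathsf X=1+|G|+\sum_{s\preceq t}|Z_s|.\tag{11}$$

Let $\mathcal N_t$ be the largest difference between an empirical mean over the rows and its expectation. The supremum runs over $\theta\in\Theta_t(L')$ and over products of two of the variables $G,Z_s,R_s,P_s$. Each product involves $O((t/K+1)^2)$ parameters and operations. Lemma 5.2 thus gives $\mathbb E\mathcal N_t\le C^{t/K+1}/\sqrt n$. If $K$ is so large that $C^{1/K}\le\sqrt\vartheta$, then
$$\Lambda:=1+\sqrt n\max_{t\le T}\vartheta^{-t}\mathcal N_t$$
has bounded expectation. From now on we work on the high-probability event
$$\mathcal E=\mathcal E_0\cap\{\Lambda\le e^{\sqrt{\log n}}\}.$$
There $\mathcal N_t\le n^{-0.45}$ for all $t\le T$.

Call step $t$ *$L$-regular* if $|\alpha_t|,\beta_t\le L$ and $c_{tt}\ge1/L$. If steps $0,\dots,t$ are $L$-regular, then the actual $\theta$ lies in $\Theta_t(L')$ for some $L'=L'(L)$. Indeed, the upper bounds follow from (10) and $\|r_s\|_N\le C$. The lower bound on $e_{ss}$ follows inductively from
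$$e_{ss}^2=\mathsf E\Big(R_s-\sum_{j\prec s}e_{sj}P_j\Big)^2+o(1)\ge\mathsf E\,\mathrm{Var}_{Z_s}(R_s)-o(1)\ge\mathsf E(L^{-1}-|G|)_+^2-o(1).$$
In particular, the Gram matrix of $(P_s)_{s\prec t}$ in $L^2$ is $I+o(1)$ in operator norm.

We will use two values $L_1\le L_2$ of $L$, both chosen before $K_0$. The variable $\Lambda$ is defined using the larger one.

### 7.3. One step

For a real sequence $\xi$, let $v(\xi)=(v_s)_{s\preceq t}$ solve the triangular system $\sum_{j\preceq s}c_{sj}v_j=\xi_s$. If the steps are $L$-regular, its norm $V_t$ satisfies $V_t\le L|\xi_t|+(1+L^2)V_{t-K}$. Once $\vartheta^K\ge2(1+L^2)$, induction gives
$$\|v(\xi)\|\le2L\bar\xi_t.\tag{12}$$
Define
$$\mathcal L_t(\xi)=\xi_t-\mu\,\mathsf E\big[G^2\langle v(\xi),Z\rangle R_t\big],\qquad\zeta_t=\langle g_t,r_t\rangle_N-\mathsf E[GR_t],$$
$$D=1-\sqrt{\tfrac2\pi}\,\frac{|G|}{\beta_*},\qquad a_t=1-\mu+\frac{2\mu\beta_t}{\pi(\alpha_t^2+\beta_t^2)},\qquad\Delta_t=|\alpha_t|+\mathsf c_t+\mathsf d_t .$$

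**Fact 1.** *Suppose that steps $0,\dots,t$ are $L$-regular. For a constant $C=C(L,\mu,\kappa)$ and $\Gamma_t=\|D\|_{L^2}+C(\Delta_t+|\beta_t-\beta_*|)^{1/2}$, the following hold.*

*(i) $w_{t+1}=a_tw_t-\mu h_t-\mu\sum_{s\preceq t}e_{ts}\psi_s$, where $\|h_t\|\le\Gamma_t\mathsf d_t+o(1)$.*

*(ii) $\mathsf e_t\le\Gamma_t\mathsf c_t+C\sqrt{\mathsf d_t}+C\bar\alpha_{t-K}+o(1)$.*

*(iii) $\|(\alpha_{t+1},\beta_{t+1})-\mathcal S(\alpha_t,\beta_t)\|\le C(\sqrt{\mathsf d_t}+\mathsf e_t)+o(1)$.*

*(iv) $|\alpha_{t+1}-\mathcal L_t(\alpha)+\mu\zeta_t|\le C\bar\alpha_t^2$, and $|\mathcal L_t(\xi)-\lambda(\beta_t)\xi_t|\le C\sqrt{\Delta_t}\,\bar\xi_t$ for every $\xi$.*

*Proof.* Write $U_t=W+O+\sigma Z_t$, where
$$\sigma=c_{tt},\qquad W=\alpha_tG+\sum_{s\prec t}c_{ts}Z_s,\qquad O=\sum_{s\prec t}d_{ts}P_s .$$
Then $\|O\|_{L^2}=(1+o(1))\mathsf d_t\le C$, and $(G,W,O)$ is independent of $Z_t$. Let $\hat R=\ell(W+\sigma Z_t,|G|)$. We need three observations.

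*Sign changes.* Conditionally on everything except $Z_t$, adding $O$ changes the sign of the argument with probability at most $C|O|$. Hence $\mathsf E(R_t-\hat R)^2\le2\mathsf EO^2+C\mathsf E[G^2|O|]$. The same argument applies to the shift $W+O$, and $|\sigma-\beta_t|\le\mathsf c_t$. We obtain
$$\|R_t-\hat R\|_{L^2}\le C\sqrt{\mathsf d_t},\qquad\|R_t-\ell(\beta_tZ_t,|G|)\|_{L^2}\le C\sqrt{\Delta_t}.\tag{13}$$

*Smoothing.* Let $S(w)=\mathsf E_{Z_t}\ell(w+\sigma Z_t,|G|)$. Then
$$S'(w)=1-\sqrt{\tfrac2\pi}\,\frac{|G|}\sigma e^{-w^2/2\sigma^2},\qquad\mathsf E_{Z_t}\big[Z_t\,\ell(w+\sigma Z_t,|G|)\big]=\sigma S'(w).$$
It follows that
$$|S'(w)-D|+|S''(w)|\le C|G|\big(|w|^{1/2}+|\sigma-\beta_*|\big).\tag{14}$$

*The hidden sign.* Let $v=v(\alpha)$ and $\tilde Z=Z+Gv$. All the $R_s$ and $P_s$ are functions of $(|G|,\tilde Z)$. Given these variables, the odds that $G>0$ are $\exp(2|G|\langle v,\tilde Z\rangle)$. So, for an odd function $\varphi$ and any function $\Xi$ of $(|G|,\tilde Z)$, both square integrable,
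$$\mathsf E[\varphi(G)\,\Xi]=\mathsf E\big[\varphi(G)\tanh\big(G\langle v,Z\rangle+G^2\|v\|^2\big)\,\Xi\big].\tag{15}$$

(i) Gaussian regression and Lemma 5.1 give $w_t-\mu\sum_{s\preceq t}\mathsf E[Z_s\hat R]\,q_s=a_tw_t$. By (9) and (10), it remains to bound $\mathsf E[(Z'+hZ_t)(R_t-\hat R)]$. Here $|h|\le1$, and $Z'$ is a linear combination of $(Z_s)_{s\prec t}$ with variance at most one. Integrating over $Z_t$ turns this expression into
$$\mathsf E\big[Z'\big(S(W+O)-S(W)\big)+h\sigma\big(S'(W+O)-S'(W)\big)\big].$$
By (14), it differs from $\mathsf E[Z'DO]$ by at most
$$C\,\mathsf E\big[(1+|Z'|)\,|G|\,\big(|W|^{1/2}+|O|^{1/2}+|\sigma-\beta_*|\big)|O|\big]\le C(\Delta_t+|\beta_t-\beta_*|)^{1/2}\|O\|_{L^2}.$$
The last step is Hölder's inequality. Since $Z'$ is independent of $G$, we also have $|\mathsf E[Z'DO]|\le\|D\|_{L^2}\|O\|_{L^2}$. This proves (i).

(ii) Up to $o(1)$, $\mathsf e_t$ is the supremum of $\mathsf E[R_t\Xi]$ over $\Xi=\sum_{s\prec t}\xi_sP_s$ with $\|\xi\|=1$. Any such $\Xi$ has norm $1+o(1)$. By (13),
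$$\mathsf E[R_t\Xi]\le\mathsf E[S(W)\Xi]+C\sqrt{\mathsf d_t}.$$
The variable $W-\alpha_tG$ is $\mathcal N(0,\mathsf c_t^2)$ and independent of $G$. So (14) gives $\|S(W)-S(\alpha_tG)\|_{L^2}\le\Gamma_t\mathsf c_t$.

Finally, $S(\alpha_tG)$ is odd in $G$ and bounded by $C|G|$. Apply (15) using only the visits $s\prec t$, and bound the hyperbolic tangent by $|G|(|\langle v,Z\rangle|+\|v\|)$. Together with (12), this yields $|\mathsf E[S(\alpha_tG)\Xi]|\le C\bar\alpha_{t-K}$.

(iii) Lemma 5.1 gives $\mathsf E[G\hat R]=\alpha_t-H(\omega_t)$, where $\omega_t$ is the angle of $(\alpha_t,\beta_t)$. With (13), this proves the estimate for $\alpha_{t+1}$.

Next, $\mathsf E\hat R^2=F(\alpha_t,\beta_t)$, so $|e_{tt}-\sqrt{F(\alpha_t,\beta_t)}|\le\mathsf e_t+C\sqrt{\mathsf d_t}+o(1)$. By (i), $w_{t+1}$ is within $C(\mathsf d_t+\mathsf e_t)+o(1)$ of $a_tw_t-\mu e_{tt}\psi_t$. This vector has squared norm $a_t^2\beta_t^2+\mu\nu e_{tt}^2+o(1)$. The estimate for $\beta_{t+1}$ follows.

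(iv) Use (15) with $\varphi(G)=G$ and $\Xi=R_t$, together with $|\tanh(p+q)-p|\le p^2+|q|$. This gives
$$\big|\mathsf E[GR_t]-\mathsf E[G^2\langle v,Z\rangle R_t]\big|\le C\|v\|^2,$$
and (12) proves the first claim.

For the second, let $v=v(\xi)$. Since $\mathsf E|G|^3\,\mathsf E|Z_t|=4/\pi$, estimate (13) gives
$$\big|\mathsf E[G^2\langle v,Z\rangle R_t]-(\beta_t-4/\pi)v_t\big|\le C\sqrt{\Delta_t}\,\|v\|.$$
Moreover, $|\xi_t-\beta_tv_t|\le2\mathsf c_t\|v\|$. Now apply (12). ∎

### 7.4. Earlier visits do not accumulate

Let $a_*=1-\mu+2\mu/(\pi\beta_*)$ and $F_*=F(0,\beta_*)$. The fixed point equation reads $(1-a_*^2)\beta_*^2=\mu\nu F_*$, so $0<a_*<1$. A direct calculation gives $\beta_*^2\,\mathsf ED^2=F_*-(1-2/\pi)$. Therefore
$$\frac{\mu\nu\,\mathsf ED^2}{1-a_*^2}=1-\frac{1-2/\pi}{F_*}<1.\tag{16}$$
This is the square of the gain mentioned in Section 1.2.

Let $\Pi_t$ project onto the span of $w_0,\psi_0,\dots,\psi_{t-1}$. By (9), along regular steps this span contains $w_s$ and $q_s$ for all $s\le t$.

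**Fact 2.** *There is a constant $C_1$ with the following property. Choose successively $\delta$ small, $\epsilon\le\delta$ small, an integer $k$ large, and $K_0\ge2k$ large. If $\tau\ge1$, then for all $t\le\min(\tau,T)$,*
$$|\beta_t-b_t|\le C_1\delta,\qquad\mathsf d_t\le\epsilon^3,\qquad\mathsf c_t\le\epsilon .$$
*If also $t\ge2k$, then $\|\Pi_{t-k}w_t\|\le\epsilon$.*

*Proof.* We use induction on $t$. The case $t=0$ follows from (2). Assume the claims at all times $j<t$. For small $\delta$, these steps are $L_1$-regular, with $L_1$ depending only on $\mu$ and $\kappa$. Since $\bar\alpha_{j-K}\le\vartheta^{-K}\delta$, Fact 1(ii) gives
$$\mathsf e_j\le\Gamma_j\epsilon+C\epsilon^{3/2}\qquad(j<t).\tag{17}$$

*Step 1: the radius.* Fact 1(iii) and the local Lipschitz continuity of $\mathcal S$ give $|\beta_t-\mathcal B(\beta_{t-1})|\le C_2\delta$. As $\mathcal B$ is a contraction, the first claim holds with $C_1=2+C_2/(1-\rho_0)$.

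Take $k$ so large that $|b_j-\beta_*|\le\delta$ for $j\ge k$. For $k\le j<t$ we then have
$$0<a_j\le a:=a_*+C\delta,\qquad\Gamma_j\le\Gamma:=\|D\|_{L^2}+C\sqrt\delta .$$
By (16), for small $\delta$,
$$a<1\qquad\text{and}\qquad\chi:=\Gamma\sqrt{\frac{\mu\nu}{1-a^2}}<1.$$
In the rest of this proof, constants may depend on $\delta$ but not on $\epsilon$ or $k$. For $2k\le i\le t$, iterating Fact 1(i) gives
$$w_i=\pi_{i,i-k-1}\,w_{i-k}-\mu\sum_{j=i-k}^{i-1}\pi_{ij}\Big(h_j+\sum_{s\preceq j}e_{js}\psi_s\Big),\qquad0<\pi_{ij}\le a^{i-1-j},\tag{18}$$
where $\pi_{ij}=a_{j+1}\cdots a_{i-1}$.

*Step 2: the bound on $\mathsf d_t$.* Put $\Psi_iw=(\langle\psi_s,w\rangle)_{s\prec i}$. By (10), $\mathsf d_i=\|\Psi_iw_i\|+o(1)$. Since $k<K$, none of the $\psi_s$ displayed in (18) belongs to the block used at time $i$. Their contribution to $\Psi_iw_i$ is therefore $o(1)$.

Cauchy–Schwarz and the inequality $(p+q)^2\le p^2/(1-\chi)+q^2/\chi$ now give
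$$\mathsf d_i^2\le Ca^{2k}+\frac{\mu^2}{\chi(1-a^2)}\sum_{j=i-k}^{i-1}\|\Psi_ih_j\|^2.\tag{19}$$
For fixed $j$, the times $j+1,\dots,j+k$ use different blocks. The near orthogonality of the $\psi_s$ thus implies
$$\sum_{j<i\le\min(j+k,t)}\|\Psi_ih_j\|^2\le(\kappa^{-1}+o(1))\|h_j\|^2\le\kappa^{-1}\Gamma^2\mathsf d_j^2+o(1).\tag{20}$$

Let $\varpi=\chi^{1/(2k)}$ and $\Sigma=\sum_{i\le t}\varpi^{t-i}\mathsf d_i^2$, and recall that $\mathsf d_i=0$ for $i<2k$. Multiply (19) by $\varpi^{t-i}$ and sum over $i$. For $j<i\le j+k$ we have $\varpi^{t-i}\le\chi^{-1/2}\varpi^{t-j}$. So (20) yields
$$\Sigma\le Cka^{2k}+\chi^{1/2}\Sigma .$$
Hence $\mathsf d_t^2\le\Sigma\le Cka^{2k}\le\epsilon^6$ for large $k$.

*Step 3: the bound on $\mathsf c_t$.* We may assume $t\ge2k$. Apply $\Pi_{t-k}$ to (18) with $i=t$.

The terms $e_{jj}\psi_j$ contribute $o(1)$. The terms $h_j$ contribute at most $C\epsilon^3$. The vectors $\sum_{s\prec j}e_{js}\psi_s$ have disjoint index sets for different $j$, so they are nearly orthogonal. By (17),
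$$\|\Pi_{t-k}w_t\|\le Ca^k+C\epsilon^3+\sqrt{\frac{\mu\nu}{1-a^2}}\max_{t-k\le j<t}\mathsf e_j+o(1)\le\chi\epsilon+C\epsilon^{3/2}\le\epsilon .$$
Each $q_s$ with $s\prec t$ lies in the range of $\Pi_{t-k}$. Hence $\mathsf c_t\le\epsilon$ as well. ∎

### 7.5. Completion of the proof

For $t<\min(\tau,T)$, Fact 2 gives $\Delta_t\le3\delta$ and $|\lambda(\beta_t)-\lambda_t|\le C\delta$. For small $\delta$, Fact 1(iv) therefore implies
$$|\mathcal L_t(\xi)-\lambda_t\xi_t|\le\tfrac\eta2\,\bar\xi_t\qquad\text{for every }\xi.\tag{21}$$
Also $C\bar\alpha_t^2\le\eta\bar\alpha_t/2$, $|\zeta_t|\le\Lambda\vartheta^t/\sqrt n$ and $C_1\delta\le\eta$. This proves (a).

For (b), the point $(\alpha_\tau,\beta_\tau)$ is bounded, by (a) or (2). Since $\beta^+\ge\beta/2$, its first $J$ iterates under $\mathcal S$ stay in a compact subset of $\{\beta>0\}$ that does not depend on $\epsilon$, $k$ or $K$. Choose $L_2\ge L_1$ so that a step is $L_2$-regular whenever its state is close to this set and $\mathsf c_t$ is small.

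If $\tau<2k$, take $K_0>2k+J$. No block is reused before time $\tau+J$, and (b) follows from Fact 1(iii).

Otherwise put $\mathsf m_t=\|\Pi_{\tau-k}w_t\|$, so that $\mathsf m_\tau\le\epsilon$. For $\tau\le t<\tau+J$, every $s\prec t$ satisfies $s<\tau-k$. Hence
$$\mathsf c_t+\mathsf d_t\le C\mathsf m_t+o(1),\qquad\bar\alpha_{t-K}\le\vartheta^{J-K}\delta .$$
As long as the steps are $L_2$-regular, Fact 1(i) and (ii) give
$$\mathsf m_{t+1}+\mathsf e_t\le C\sqrt{\mathsf m_t}+C\vartheta^{J-K}+o(1).$$
Iterate this inequality and Fact 1(iii) at most $J$ times. All errors become as small as we wish when $\epsilon$ is small and $K_0$ is large. In particular, regularity persists and the final error is at most $\epsilon_0$. ∎

## 8. Proof of Lemma 3.3

If $|\alpha_0|\ge n^{-0.49}$, then $s=0$ works on $\mathcal E$. Assume otherwise, and let $T_1=\lfloor c_1\sqrt{\log n}\rfloor$ for a small $c_1\in(0,1]$. On $\mathcal E$, inequality (4) gives $\bar\alpha_t\le n^{-0.48}$ for $t\le T_1$. In particular, $\tau>T_1$. We will approximate $\alpha_{T_1}$ by a sum of independent variables with a large variance.

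**Step 1: dependence on the parameters.** Fix $\theta'\in\Theta_t(2L')$, and let $\theta\in\Theta_t(2L')$ differ from it by at most $h\le1$ in each coordinate. For a suitable constant $C_0$, put
$$E_h=\Big\{\min_{s\preceq t}|U_s(\theta')|\le C_0^{t+1}h\mathsf X\Big\}.$$
Outside $E_h$, induction over the visits shows that the signs of all $U_s$ agree at $\theta$ and $\theta'$. By (11), each $R_s$ and $P_s$ therefore changes by at most
$$C^{t+1}\mathsf X\,(h+\mathbf 1_{E_h}),\qquad\text{where}\quad\mathsf E[\mathsf X^4\mathbf 1_{E_h}]\le C^{t+1}h.\tag{22}$$
For the last bound, note that $U_s$ is affine in $Z_s$ with slope at least $1/(2L')$. Integrate first over $Z_s$, one unit interval at a time, and then sum over $s$.

It follows that the second moments of the row variables, and the numbers $\mathsf E[G^2Z_sR_t]$, are $C^{t+1}$-Lipschitz in $\theta$.

**Step 2: deterministic parameters.** Take exactly orthogonal vectors $w_0^\circ,\psi_0^\circ,\psi_1^\circ,\dots$ of lengths $\beta_0,\kappa^{-1/2},\kappa^{-1/2},\dots$. Define $\theta^\circ$ recursively as follows.

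- Set $\alpha_t^\circ=0$ and $d_{ts}^\circ=\langle\psi_s^\circ,w_t^\circ\rangle$.
- Obtain $q_t^\circ$ and $c_{ts}^\circ$ by Gram–Schmidt on $(w_s^\circ)_{s\preceq t}$.
- In the resulting row model, set $f_{ts}^\circ=\mathsf E[Z_sR_t]$, and obtain $e_{ts}^\circ$ by Gram–Schmidt on $(R_s)_{s\preceq t}$ in $L^2$.
- Define $w_{t+1}^\circ$ by (9).

Express the actual vectors $w_t,q_t$ through their coefficients on $w_0,\psi_0,\psi_1,\dots$. On $\mathcal E$, the actual quantities obey the same recursion up to errors $O(n^{-0.4})$. This follows from (10), the near orthogonality in $\mathcal E_0$, and $\mathcal N_t\le n^{-0.45}$.

As long as the parameters remain in $\Theta_t(2L')$, round $t$ of the recursion is $C^{t+1}$-Lipschitz. Indeed, it consists of the expectations from Step 1, sums of products, and square roots of and divisions by numbers bounded away from zero. By induction, the discrepancy up to time $T_1$ is at most
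$$C^{(T_1+1)^2}n^{-0.4}\le n^{-1/3}$$
when $c_1$ is small. The same induction keeps $\theta^\circ$ in $\Theta_t(2L')$, so it is well defined.

**Step 3: linearization.** Let $\mathcal L_t^\circ$ be the linear form $\mathcal L_t$ at $\theta^\circ$. By Steps 1 and 2, on $\mathcal E$,
$$|\mathcal L_t(\xi)-\mathcal L_t^\circ(\xi)|\le n^{-1/3+o(1)}\bar\xi_t .$$
Since $\mathcal E$ is nonempty, (21) gives the deterministic bound
$$|\mathcal L_t^\circ(\xi)-\lambda_t\xi_t|\le\eta\bar\xi_t\qquad(t<T_1).\tag{23}$$

Let $\zeta_t^\circ$ be the empirical mean of $GR_t(\theta^\circ)$ over the rows. It is centered, because $R_t(\theta^\circ)$ is even in $G$. By (22), the functions $G(R_t(\theta)-R_t(\theta^\circ))$ with $\|\theta-\theta^\circ\|_\infty\le n^{-1/3}$ have an envelope of $L^2$ norm at most $n^{-1/6+o(1)}$. Lemma 5.2 and Markov's inequality show that, with high probability, $|\zeta_t-\zeta_t^\circ|\le n^{-0.6}$ for all $t<T_1$.

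Define $\tilde\alpha_0=\alpha_0$ and $\tilde\alpha_{t+1}=\mathcal L_t^\circ(\tilde\alpha)-\mu\zeta_t^\circ$. By Fact 1(iv), the sequence $\alpha$ obeys this recursion with error $O(n^{-0.6})$. Hence, with high probability,
$$|\alpha_{T_1}-\tilde\alpha_{T_1}|\le C^{T_1}n^{-0.6}\le n^{-1/2}.\tag{24}$$

**Step 4: anti-concentration.** We have $\mathrm{Var}\,\zeta_0^\circ=N^{-1}\mathbb E[G^2(\beta_0|Z|-|G|)^2]\asymp1/n$. Put
$$\xi_t=\mathrm{Cov}(\tilde\alpha_t,\zeta_0^\circ)/\mathrm{Var}\,\zeta_0^\circ .$$
Then $\xi_0=0$, $\xi_1=-\mu$, and
$$\xi_{t+1}=\mathcal L_t^\circ(\xi)-\mu\,\mathrm{Cov}(\zeta_t^\circ,\zeta_0^\circ)/\mathrm{Var}\,\zeta_0^\circ .$$
The last term vanishes for $0<t<K$, because different blocks have independent rows. For $t\ge K$, (11) bounds it by $C^{t/K+1}$, which is at most $\eta\mu\vartheta^{t-1}$ when $K_0$ is large.

By (23), we may apply (6) with $s=1$ and $h=\eta\mu/\vartheta$. This gives $|\xi_{T_1}|\ge\mu\vartheta^{2T_1-2}$. By Cauchy–Schwarz,
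$$\mathrm{Var}\,\tilde\alpha_{T_1}\ge c\,\vartheta^{4T_1}/n .$$

Now $\tilde\alpha_{T_1}$ is a constant plus at most $NT_1$ independent centered terms, one for each row of each visited block. Each term has $L^3$ norm at most $n^{-1+o(1)}$. The Berry–Esseen theorem yields
$$\mathbb P\big(|\tilde\alpha_{T_1}|\le2\vartheta^{3T_1/2}/\sqrt n\big)\le C\vartheta^{-T_1/2}+n^{-1/2+o(1)} .$$
Markov's inequality gives $\mathbb P(\Lambda>\eta\vartheta^{T_1/2})\le C\vartheta^{-T_1/2}$. Combining these bounds with (24), we find that with high probability
$$\vartheta^{-T_1}|\alpha_{T_1}|\ge\Lambda/(\eta\sqrt n).$$
Any $s\le T_1$ that maximizes $\vartheta^{-s}|\alpha_s|$ then has the required properties. ∎

## 9. Proof of Lemma 3.4

Let $\mathcal D(p)$ be the set of $N\times N$ diagonal matrices whose diagonal entries lie in $[-1,1]$, with at most $pN$ of them different from $1$. For such a matrix $\Omega$, put
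$$M_t(\Omega)=I-\frac\mu NA_t^\top\Omega A_t .$$
Outside an event of probability $Ce^{-cn}$, all blocks have norm at most $\sqrt N+2\sqrt n$. Then $\|M_t(\Omega)\|\le C_3$ for a constant $C_3\ge1$.

**Products contract.** For a fixed $\Omega$ and a fixed unit vector $v$, the variable $\|M_t(\Omega)v\|^2$ has the law of
$$\Big(1-\frac\mu N\sum_i\Omega_{ii}Z_i^2\Big)^2+\frac{\mu^2}{N^2}\,Q\sum_i\Omega_{ii}^2Z_i^2,$$
where $Q$ is an independent chi-squared variable with $n-1$ degrees of freedom. Fix $\rho_1\in(\rho_0,1)$. By Bernstein's inequality there are $p_0,c_2>0$ such that
$$\mathbb P\big(\|M_t(\Omega)v\|>\rho_1\big)\le e^{-c_2n}\qquad\text{for each }\Omega\in\mathcal D(p_0).$$

Let $j_0=\lceil3/c_2\rceil$. Choose $k'\ge j_0$ with $2C_3^{j_0}\rho_1^{k'-j_0}\le1/4$, and let $K\ge k'$. Then any $k'$ consecutive blocks are independent.

Fix $v$ and $\Omega_1,\dots,\Omega_{k'}$, and apply the corresponding $k'$ factors in turn. By successive conditioning, the probability that at least $j_0$ of them multiply the norm by more than $\rho_1$ is at most $2^{k'}e^{-3n}$.

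Round the diagonal entries to a finite grid in $[-1,1]$ that contains $1$. Take the grid so fine that rounding changes any product of $k'$ factors by at most $1/4$ in norm. For a small enough $p_1\le p_0$, there are at most $e^n$ rounded $k'$-tuples from $\mathcal D(p_1)$. Take a union bound over these tuples, a $1/2$-net of the sphere, and the $K$ starting blocks. Since $1+\log5<3$, with probability at least $1-Ce^{-cn}$,
$$\|M_{t+k'-1}(\Omega_{k'})\cdots M_t(\Omega_1)\|\le\tfrac12\qquad\text{for all }t\text{ and all }\Omega_j\in\mathcal D(p_1).\tag{25}$$

**The local iteration is such a product.** The update is odd in $z$, so we may work near $x$. Let $e=z_t-x$. Every row satisfies
$$|\ell(\langle\mathbf a_i,z_t\rangle,y_i)|\le|\langle\mathbf a_i,e\rangle| .$$
Moreover, $\ell(\langle\mathbf a_i,z_t\rangle,y_i)=\langle\mathbf a_i,e\rangle$ whenever $|\langle\mathbf a_i,e\rangle|<y_i$.

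Suppose $\|e\|\le\gamma_1$. A row can be exceptional only if $y_i\le\sqrt{\gamma_1}$ or $|\langle\mathbf a_i,e\rangle|\ge\sqrt{\gamma_1}$. With probability at least $1-Ce^{-cn}$, each block has at most $\sqrt{\gamma_1}N$ rows of the first kind. It has at most $\gamma_1\|A_t\|^2$ rows of the second kind. For a small constant $\gamma_1$, we conclude that
$$z_{t+1}-x=M_t(\Omega)(z_t-x)\quad\text{for some }\Omega\in\mathcal D(p_1).$$

Set $\gamma_0=\gamma_1C_3^{-k'}$. If $\|z_s-x\|\le\gamma_0$, the next $k'$ iterates stay within $\gamma_1$ of $x$, and (25) halves the error. Repeating this proves the lemma with $1-\rho=2^{-1/k'}$. ∎
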